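# A Short Derivation of the Optimal Unbiased Value Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grünewälder and Obermayer showed that conditioning the first-visit Monte Carlo estimator of a Markov Reward Process (MRP) on the transition counts gives the best unbiased value estimator for every convex loss. The substance of their theorem is that the counts are complete. They approach this by rewriting the likelihood as an exponential family without redundant parameters. We give a proof in which no parameter has to be eliminated. Weighting the transitions and renormalizing the law of a path produces another MRP on the same graph. Every unbiased estimator of zero therefore has a vanishing generating function, and Jensen's inequality finishes the proof. The argument covers cyclic MRPs, every discount and random rewards.

**Keywords:** Optimal Unbiased Value Estimator · Complete Statistics · Doob Transform

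## 1 Introduction

A value estimator has to work with finitely many paths, and convergence theorems do not say which estimator uses them best. For unbiased estimators there is an exact answer: average the Monte Carlo estimate over all samples that have the observed transition counts.

This is the main result of Grünewälder and Obermayer (2009, Theorem 2). They deduce it from the Rao–Blackwell and Lehmann–Scheffé theorems, so the work lies in showing that the counts are complete. Two kinds of constraint stand in the way. The probabilities out of a state sum to one, and the arrivals at a nonterminal state balance the departures. Their Appendix C.2 eliminates one successor per state and substitutes the balance equations into the likelihood, in order to apply the completeness theorem for exponential families. That theorem also requires the natural parameters to fill an open set, which is not checked there. Random rewards are treated in a remark.

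Stefanov (1991, 1995) studies stopping rules that turn a finite Markov chain into a noncurved exponential family, which is the phenomenon behind the theorem. Palma (2006) treats completeness for paths of fixed length, and Calvin et al. (1999) obtain minimum variance unbiased estimators by permuting regenerative cycles. Bouzebda and Trevezas (2026) condition on counts to analyze plug-in estimators, and describe related work of Mou and Qian on absorbing reward processes.

In this paper we leave both kinds of constraint in place and change the measure instead. The change of measure is the $h$-transform of Doob (1957). It appears in the tilting of Markov chains (Miller, 1961) and in the renormalization of weighted grammars (Abney et al., 1999; Chi, 1999). Comparing coefficients and concluding by conditioning are also classical (Lehmann and Scheffé, 1950). Our contribution is to combine them so that completeness follows from a single identity.

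Section 2 fixes the model and Section 3 states the results. Appendix A lists the notation and Appendix B contains the proofs. For known deterministic rewards, B.1 and B.3 are the whole proof.

## 2 Value Estimation

### 2.1 Markov Reward Processes

Let $\mathbb S$ be a finite state space with a given set of terminal states. We add an initial state $o$, which is never re-entered, and regard a start in $i$ as a transition $o\to i$ with reward $0$. Let $E$ be the set of permitted transitions.

The unknown parameter is $\theta=(p,\rho)$. Here $p=(p_e)_{e\in E}$ collects the starting and transition probabilities. Each use of $e$ yields an independent reward with law $\rho_e$. This law belongs to a family $\mathcal R_e$ of laws with finite mean, and $p$ and the $\rho_e$ vary independently of each other.

As in the likelihood of Grünewälder and Obermayer, paths are finite. Thus $p$ ranges over all transition probabilities on $E$ under which a terminal state is reached from every state with probability one (w.p.1). One may also require $p_e>0$ for all $e\in E$. We use only that *if $p$ is admissible, then so is every set of transition probabilities with the same zeros.*

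For a discount $\gamma\in(0,1]$, the value $V_s$ is the expected return $\sum_{t\ge0}\gamma^tR_t$ of a path started in $s$. The return is integrable because a finite absorbing chain has finite expected length.

We observe $n\geq1$ independent paths from $o$ to termination, with their rewards. Write $X$ for the tuple of state sequences, $\mu_e$ for the total number of uses of $e$, and $Y_e$ for the list of rewards received on $e$, in order of appearance. For $m\in\mathbb N_0^E$ let $\Pi(m)$ be the finite set of tuples with counts $m$, and put $z^m=\prod_e z_e^{m_e}$. Every tuple in $\Pi(m)$ has the same probability $p^m$. Hence:

**(I)** Given $\mu=m$, the tuple $X$ is uniform on $\Pi(m)$, the list $Y_e$ has law $\rho_e^{\otimes m_e}$, and $X$ and all the lists are independent.

### 2.2 Unbiasedness and Risk

Fix $s\in\mathbb S$ and let $A=\{\sum_i\mu_{is}\ge1\}$ be the event that $s$ is visited. Following Grünewälder and Obermayer, we judge value estimators conditionally on $A$. We set them to $0$ outside $A$.

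An integrable estimator $U$ is *unbiased* if $\mathbb E_\theta[U\mid A]=V_s$ whenever $\mathbb P_\theta(A)>0$. It is *optimal* if it minimizes the risk $\mathbb E_\theta[\mathcal L(U,V_s)\mid A]$ among unbiased estimators, for every such $\theta$ and every loss $\mathcal L\ge0$ that is convex in its first argument. We use the same words, without the conditioning, for estimators of a mean reward.

A real statistic is *null* if it is integrable with mean zero for every parameter. A statistic is *complete* if every null function of it vanishes w.p.1. It is *sufficient* if conditional expectations given it can be chosen independently of the parameter.

### 2.3 Monte Carlo Estimation

For each path that visits $s$, take the return that follows its first visit. The first-visit Monte Carlo estimator $\bar V$ is the average of these returns. We write $\bar V(x,r)$ for its value on a tuple $x$ when every use of $e$ is given the reward $r_e$.

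## 3 The Optimal Estimator: Theory

Two unbiased estimators differ by a null statistic. We show that conditioning on the counts, together with a summary of the rewards, sends every null statistic to zero. All unbiased estimators then have the same conditional expectation, and by convexity none of them can do better than it.

### 3.1 Transition Counts

Consider a single state that returns to itself with probability $p$ and otherwise terminates. A path with $k$ cycles has probability $(1-p)p^k$. Multiplying by $z^k$ and renormalizing gives $(1-pz)(pz)^k$, which is the same MRP with parameter $pz$. So a null statistic stays null when it is multiplied by $z^k$.

The same is true on any graph, with one weight for each transition. Comparing coefficients gives the key lemma.

**Lemma 1** (App. B.1). *If $D$ is null, then $D\,\mathbf 1\{\mu=m\}$ is null for every $m$.*

Equivalently, $\mathbb E_\theta[D\mid\mu]=0$. Nothing more is needed if the rewards are known constants.

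### 3.2 Random Rewards

For an MRP with a single rewarded transition, value estimation is the estimation of a mean. Some assumption on the reward families is therefore unavoidable.

**Assumption 1.** *For each $e$ and $k\ge1$ we are given a statistic $T_{e,k}$ of $k$ iid rewards with law in $\mathcal R_e$. It is either*

*(a) sufficient and complete, or*

*(b) an optimal unbiased estimator of the mean reward.*

Case (a) covers deterministic, normal, binomial and multinomial rewards with their usual statistics. Case (b) is the standing assumption of Grünewälder and Obermayer, without their requirement that the estimator also maximize the likelihood.

Let $T_{e,0}$ be constant, and put
$$T_e=T_{e,\mu_e}(Y_e),\qquad \mathcal S=\bigl(\mu,(T_e)_{e\in E}\bigr).$$
For $\mu_e=k\geq1$ define a reward estimate $\bar r_e$ as follows. In case (a) it is the conditional mean of the first of the $k$ rewards given $T_{e,k}$. In case (b) it is $T_e$. In both cases it is a function of $T_{e,k}$ that is unbiased for the mean reward.

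**Lemma 2** (App. B.2). *If $D$ is null, then $\mathbb E_\theta[D\mid\mathcal S]=0$ w.p.1 for every $\theta$.*

For known constant rewards we can take $\mathcal S=\mu$, and this is Lemma 1.

### 3.3 Optimal Unbiased Value Estimator

**Theorem 1** (App. B.3). *Let Assumption 1 hold. For every $n\ge 1$, $\gamma\in(0,1]$ and $s\in\mathbb S$, the estimator*
$$V^*:=\mathbb E[\bar V\mid\mathcal S]=\frac1{|\Pi(\mu)|}\sum_{x\in\Pi(\mu)}\bar V(x,\bar r)\tag{1}$$
*is unbiased and optimal for every convex loss. In particular, no unbiased estimator has smaller mean squared error. Every optimal unbiased estimator equals $V^*$ w.p.1. The statistic $\mathcal S$ is complete, and it is sufficient whenever the $T_{e,k}$ are.*

Conditioning $\bar V$ on any other sufficient and complete statistic gives the same estimator (see the remark in App. B.3).

## 4 Summary

We derived the optimal unbiased value estimator from one property of MRPs: they are closed under reweighting of the transitions. Table 1 shows what this replaces.

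| Step | Grünewälder and Obermayer | This paper |
|---|---|---|
| Probabilities sum to one | One successor per state is eliminated | Automatic in (2) |
| Arrivals balance departures | Substituted into the likelihood | A product telescopes |
| Completeness | Exponential family theorem, with its rank condition | Coefficients of (3) |
| Minimality | Uniqueness of the likelihood maximizer | Not needed |
| Random rewards | Remark | Lemma 2 |

*Table 1: The two derivations.*

The sum in (1) can have exponentially many terms. Grünewälder and Obermayer ask for an efficient way to evaluate it, and our argument does not address that question.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $o$, $E$ | Initial state and permitted transitions |
| $X$, $\mu$, $\Pi(m)$ | Observed paths, their counts, and all tuples with counts $m$ |
| $Y_e$, $T_e$, $\bar r_e$ | Rewards on $e$, their summary, and the estimate of their mean |
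| $A$ | The event that $s$ is visited |
| $V_s$, $\bar V$, $V^*$ | True value, Monte Carlo estimator and optimal estimator |

## Appendix B: Proofs

### B.1 Transition Counts

**Lemma 1.** *If $D$ is null, then $D\,\mathbf 1\{\mu=m\}$ is null for every $m$.*

*Proof.* Fix $\theta=(p,\rho)$ and $z\in(0,1)^E$. Let $h_i$ be the expected product of the weights $z_e$ along a path from $i$ to termination. Paths are finite, so $0<h_i\le1$. At terminal states $h_i=1$, and elsewhere $h_i=\sum_jp_{ij}z_{ij}h_j$. Hence
$$q_{ij}:=p_{ij}\,z_{ij}\,\frac{h_j}{h_i}\tag{2}$$
are transition probabilities with the same zeros as $p$, and $(q,\rho)$ is admissible.

Along a path from $o$ to termination the factors $h_j/h_i$ multiply to $1/h_o$. Passing from $p$ to $q$ therefore multiplies the probability of a tuple of $n$ paths by $z^\mu/h_o^n$. It does not change the law of the rewards given the paths. Thus
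$$0=h_o^n\,\mathbb E_{(q,\rho)}[D]=\mathbb E_\theta[Dz^\mu]=\sum_m z^m\,\mathbb E_\theta\bigl[D\,\mathbf 1\{\mu=m\}\bigr].\tag{3}$$
The coefficients are absolutely summable because $D$ is integrable. This power series vanishes on the open cube $(0,1)^E$, so all its coefficients are zero. ∎

### B.2 Random Rewards

The device of multiplying null statistics by indicators goes back to Bahadur (1957). For its relation to convex losses see Schmetterer and Strasser (1974), and for its use with several parameters see Kagan et al. (2013). We prove what we need.

**Lemma 2.** *If $D$ is null, then $\mathbb E_\theta[D\mid\mathcal S]=0$ w.p.1 for every $\theta$.*

*Proof. One transition.* Let $T=T_{e,k}$, and let $d$ be a function of $k$ iid rewards that is null for the family $\mathcal R_e$. We claim that under each law in this family
$$\mathbb E[d\mid T]=0.\tag{4}$$
For $k=0$ this is trivial. In case (a), sufficiency makes $\mathbb E[d\mid T]$ a null function of $T$, and completeness gives (4).

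In case (b), $T+td$ is unbiased for every real $t$, so $t\mapsto\mathbb E(T+td-c)^+$ is minimal at $0$. If $c$ is not an atom of $T$, dominated convergence shows that the derivative at $0$ is $\mathbb E[d\,\mathbf 1\{T>c\}]$. This therefore vanishes for a dense set of $c$, which gives (4).

*All transitions.* By Lemma 1 we may assume that $D$ vanishes outside one event $\{\mu=m\}$. Fix $e$ and a parameter $\theta$ under which this event has positive probability. Using (I), integrate $X$ and all lists other than $Y_e$ out of $D$. The result is a function $d(Y_e)$ that does not depend on $\rho_e$. Since $\rho_e$ can be varied on its own, $d$ is null for $\mathcal R_e$. By (4), for every measurable $B$,
$$\mathbb E_\theta\bigl[D\,\mathbf 1\{T_e\in B\}\bigr]=\mathbb P_\theta(\mu=m)\;\mathbb E\bigl[d\,\mathbf 1\{T_{e,m_e}\in B\}\bigr]=0 .$$
So $D\,\mathbf 1\{T_e\in B\}$ is again null and vanishes outside $\{\mu=m\}$. Applying this to each transition in turn shows that $D$ integrates to zero over every rectangle $\bigcap_e\{T_e\in B_e\}$. On $\{\mu=m\}$ these rectangles form a $\pi$-system that generates $\sigma(\mathcal S)$. ∎

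### B.3 Optimality

*Proof of Theorem 1. Unbiasedness.* We recall the argument of Singh and Sutton (1996). Condition on which of the $n$ paths visit $s$. By independence and the strong Markov property, each of their first-visit returns has mean $V_s$. Hence $\mathbb E_\theta[\bar V\mid A]=V_s$. The event $A$ is determined by $\mu$, so the same holds for $V^*$.

*Formula (1).* For known constant rewards this is (I). In general, apply (4) to the difference between any one reward on $e$ and $\bar r_e$. Together with (I), this shows that the reward has conditional mean $\bar r_e$ given $(X,\mathcal S)$. For fixed $X$ the estimator $\bar V$ is linear in the rewards, so $\mathbb E_\theta[\bar V\mid X,\mathcal S]=\bar V(X,\bar r)$. Averaging over the uniform tuple $X$ gives (1). In particular, $V^*$ does not depend on $\theta$.

*Optimality.* If $U$ is unbiased, then $U-\bar V$ is null, and Lemma 2 gives $\mathbb E_\theta[U\mid\mathcal S]=V^*$. By Jensen's inequality,
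$$\mathcal L(V^*,V_s)\le\mathbb E_\theta[\mathcal L(U,V_s)\mid\mathcal S].$$
Integrating over $A\in\sigma(\mathcal S)$ proves optimality. The strictly convex loss $\sqrt{1+(v-V_s)^2}$ has finite risk, and for it equality forces $U=V^*$ w.p.1.

*The statistic.* Completeness is Lemma 2 applied to functions of $\mathcal S$. By (I), given $\mathcal S$, the tuple $X$ and the lists are independent, $X$ is uniform, and $Y_e$ has its conditional law given $T_e$. If the $T_{e,k}$ are sufficient, none of these laws depends on $\theta$. ∎

*Remark.* Let $\mathcal S'$ be any sufficient and complete statistic, and put $W=\mathbb E[\bar V\mid\mathcal S']$. Completeness gives $\mathbb E[V^*\mid\mathcal S']=W$, and Lemma 2 gives $\mathbb E_\theta[W\mid\mathcal S]=V^*$. Jensen's inequality for $\sqrt{1+v^2}$ then applies in both directions, so $W=V^*$ w.p.1.
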